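# Sharp Local Convergence Rates of the Linearized Proximal Algorithm with Adaptive Stepsizes under Quasi-regularity and Weak Sharp Minima

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the worst-case local behavior of the inexact linearized proximal algorithm of Hu, Li, Wang, Yang and Zhu for minimizing $h\circ F$. Near a solution, its proximal weight is proportional to the $\alpha$-th power of the gap $h(F(x))-\min h$. The hypotheses are theirs: the convex function $h$ has local weak sharp minima of order $p$, the inclusion $F(x)\in\arg\min h$ is quasi-regular at a solution, and $F'$ is locally Lipschitz. We prove that these hypotheses guarantee local convergence if and only if $\alpha>\frac{p-2}{2}$, and that the worst-case R-order is then exactly $\min\{2,\frac{1+\sqrt{1+2\alpha p}}{p}\}$. Their theorem required $\alpha>p-2$ and gave the order $\min\{2,\frac{2+\alpha}{p}\}$. When, in addition, $(h-\min h)^{1/s}$ is locally Lipschitz with $1\le s\le p$, we obtain for every $\alpha\ge0$ either a convergence rate with a matching example or an example in which the iterates cycle. With a backtracking line-search, the whole sequence converges for every $\alpha\ge0$, provided that it accumulates at a point satisfying the hypotheses.

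**Keywords** Convex composite optimization · Linearized proximal algorithm · Adaptive stepsize · Order of convergence · Quasi-regularity

**Mathematics Subject Classification** 65K05 · 49M37 · 90C26

## 1 Introduction

This paper concerns the convex composite optimization problem

$$\min_{x\in\mathbb R^n} f(x):=h(F(x)),\tag{1.1}$$

in which $F:\mathbb R^n\to\mathbb R^m$ is of class $C^1$ and $h:\mathbb R^m\to\mathbb R$ is a convex function attaining its minimum. We write

$$h_{\min}:=\min h,\qquad C:=\arg\min h,\qquad X^*:=\{x\in\mathbb R^n:F(x)\in C\}.\tag{1.2}$$

Nonlinear equations, convex inclusions and penalty formulations of nonlinear programs are standard instances.

Burke and Ferris [3] proved quadratic convergence of the Gauss–Newton method for (1.1) when $h$ has weak sharp minima and the inclusion $F(x)\in C$ is regular. Li and Wang [13] and Li and Ng [12] weakened these requirements. Adding a term $u_k\|d\|^2$ to the Gauss–Newton subproblem makes it strongly convex and leads to the linearized proximal, or prox-linear, algorithms [4, 8, 11]. The analysis of Hu, Li and Yang [8] rests on a locally Lipschitz $F'$ and on two conditions at a point $\bar x\in X^*$:

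(A) $F(\bar x)$ is a local weak sharp minimizer of order $p\ge1$ for $h$.

(B) $\bar x$ is a quasi-regular point of the inclusion $F(x)\in C$.

With weights bounded away from zero, it yields superlinear convergence for $p<2$. To reach larger $p$, Hu, Li, Wang, Yang and Zhu [7] introduced Algorithm ALP, which takes

$$u_k:=\min\{\sigma,\theta(f(x_k)-h_{\min})^\alpha\},$$

together with its line-search version GALP. Under the same hypotheses, their main theorems [7, Theorems 1 and 2] give the following.

- ALP converges locally with R-order
$$\min\Big\{2,\frac{2+\alpha}{p}\Big\}\qquad\text{if }\alpha>p-2.\tag{1.3}$$
- When $(h-h_{\min})^{1/s}$ is Lipschitz around $F(\bar x)$ for some $s\ge1$, it converges locally with Q-order
$$\min\Big\{\frac{2s}{p},\frac{2+\alpha s}{p}\Big\}\qquad\text{if }\frac{p-2}{s}<\alpha\le\frac{2s-2}{p}.\tag{1.4}$$

More is known for particular outer functions. For $h=\|\cdot\|^2$ the scheme is the Levenberg–Marquardt method, whose exact version has order $\min\{2,1+2\alpha\}$ for $0<\alpha\le1$ under a local error bound [5, 6, 19]. Marumo, Okuno and Takeda [15] treat a related method for smooth $h$, with $\alpha=\frac12$ and growth exponents below $3$, and allow an extra convex term. Matsuda and Yamashita [16] study a different adaptive rule for convex $f$. They also mention a follow-up to [7] by Yang et al., which we have not been able to consult and with which we therefore make no comparison.

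The results (1.3) and (1.4) do not say whether their orders are best possible, or what happens for the remaining values of $\alpha$. We answer both questions without changing the algorithm or adding hypotheses. Assume (A), (B), and that $F'$ and $(h-h_{\min})^{1/s}$ are locally Lipschitz, where $1\le s\le p$. The choice $s=1$ is always permitted. The values $\alpha\ge0$ then split into three ranges.

- If $\alpha>\frac{p-2}{\min\{p,2s\}}$, then ALP converges locally, and its worst-case R-order is exactly
$$\min\Big\{\frac{1+\alpha p}{p-1},\frac{2s}{p}\Big\}\ \text{ for }\alpha\le\frac{2s-2}{p},\qquad \min\Big\{2,\frac{1+\sqrt{1+2\alpha ps}}{p}\Big\}\ \text{ for }\alpha>\frac{2s-2}{p}.$$
- If $\alpha<1-\frac1s$ and $\alpha\le1-\frac2p$, then ALP still converges locally. Its worst-case rate is linear for $\alpha=1-\frac2p$ and is $k^{-1/(p-2-\alpha p)}$ otherwise.
- If $1-\frac1s\le\alpha\le\frac{p-2}{2s}$, then ALP may move away from $\bar x$ and cycle, from initial points arbitrarily close to $\bar x$.

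In particular, the threshold $p-2$ in (1.3) can be replaced by $\frac{p-2}{2}$, and convergence can fail for every $\alpha\in[0,\frac{p-2}2]$. For $p=2$ and $s=\alpha=1$, the order $\frac32$ in (1.3) becomes $\frac{1+\sqrt5}{2}$. For GALP we prove convergence, with a rate, for all $p$ and $\alpha$, whenever some accumulation point satisfies the hypotheses.

The square root has the following origin. Put $r_k:=\mathrm d(x_k,X^*)$ and $w_k:=f(x_k)-h_{\min}$. The proofs in [7] use $w_k=O(r_k^s)$, which holds at any point near $\bar x$. A point produced by the algorithm has a smaller gap, of order $r_{k-1}^{2s}$ in the relevant range. This leads to the two-term recursion $r_{k+1}^p=O(r_{k-1}^{2\alpha s}r_k^2)$, whose order solves a quadratic equation, as for the secant method [17, Chapter 9].

Some of the other ingredients are borrowed. The exponent $\frac1{p-1}$ is familiar from the proximal point algorithm [14]. Tracking a residual instead of the distance, in order to widen the range of R-superlinear convergence, is done for proximal Newton methods in [10, Theorem 2.4]. Our line-search analysis uses the finite-length argument of Łojasiewicz type from [1, 2].

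Section 2 recalls the algorithms and states the theorems. Section 3 proves the convergence results, and Section 4 constructs the examples that establish their optimality.

## 2 Algorithms and their convergence results

### 2.1 Notation

Norms are Euclidean, $\mathbf B(x,\delta)$ is an open ball, $\mathrm d(x,Z)$ is the distance from $x$ to $Z$ (infinite if $Z=\emptyset$), and $[t]_+:=\max\{t,0\}$.

Let $x_k\to x^*$ and $q>1$. The convergence has *R-order* $q$ if $\|x_k-x^*\|=O(\tau^{q^k})$ for some $\tau\in(0,1)$. It has *Q-order* $q$ if $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^q)$. It is *R-linear* if $\|x_k-x^*\|=O(\tau^k)$ for some $\tau\in(0,1)$. A fraction with denominator $p-1$ is read as $+\infty$ when $p=1$.

### 2.2 Algorithms

Fix $\sigma>0$, $0<\theta<1$, $\alpha\ge0$ and $\rho\ge\alpha+2$, and set $\theta_0:=\min\{\sigma,\theta\}$. As in [7], the value $h_{\min}$ is taken to be known. Define

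$$f_{x,u}(d):=h(F(x)+F'(x)d)+u\|d\|^2.$$

The next two algorithms are those of [7].

**Algorithm ALP.** Given $x_0$, repeat for $k=0,1,\dots$

*Step 1.* Put $w_k:=f(x_k)-h_{\min}$ and $u_k:=\min\{\sigma,\theta w_k^\alpha\}$.

*Step 2.* Stop if $f(x_k)=\inf f_{x_k,u_k}$.

*Step 3.* Pick $\epsilon_k\in[0,\theta w_k^\rho]$ with $\epsilon_k<f(x_k)-\inf f_{x_k,u_k}$.

*Step 4.* Compute $d_k$ with $f_{x_k,u_k}(d_k)\le\inf f_{x_k,u_k}+\epsilon_k$.

*Step 5.* Put $x_{k+1}:=x_k+d_k$.

**Algorithm GALP.** Fix also $\gamma,\lambda\in(0,1)$. Replace Step 5 by $x_{k+1}:=x_k+t_kd_k$, where $t_k$ is the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with

$$f(x_k+td_k)\le f(x_k)-\lambda t\,\big(f(x_k)-f_{x_k,u_k}(d_k)\big).\tag{2.1}$$

The version of ALP with $\epsilon_k\equiv0$ is called ALP-E. A sequence that stops is continued as a constant sequence.

### 2.3 Convergence results

Let $D(x):=\{d\in\mathbb R^n:F(x)+F'(x)d\in C\}$. The first two notions below come from [12] and [18], respectively.

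**Definition 1** Let $\bar x\in X^*$.

(a) $\bar x$ is *quasi-regular* if, for some $\beta>0$, one has $\beta\,\mathrm d(0,D(x))\le\mathrm d(F(x),C)$ for all $x$ near $\bar x$.

(b) A minimizer $\bar y$ of a function $g$ is a *local weak sharp minimizer of order $p$* if, for some $\eta>0$, one has $\eta\,\mathrm d^p(y,\arg\min g)\le g(y)-g(\bar y)$ for all $y$ near $\bar y$.

(c) An algorithm is *locally convergent at $\bar x$* if for each $\delta>0$ there is $\delta'>0$ such that every sequence it generates from $x_0\in\mathbf B(\bar x,\delta')$ remains in $\mathbf B(\bar x,\delta)$ and converges to a point $x^*\in X^*$.

Our standing hypotheses are

$$\begin{cases}1\le s\le p,\text{ and }\bar x\in X^*\text{ is quasi-regular};\\ F(\bar x)\text{ is a local weak sharp minimizer of order }p\text{ for }h;\\ F'\text{ is Lipschitz around }\bar x;\\ (h-h_{\min})^{1/s}\text{ is Lipschitz around }F(\bar x).\end{cases}\tag{2.2}$$

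A finite convex function is locally Lipschitz, so (2.2) with $s=1$ is exactly the hypothesis of [7, Theorem 1]. The condition $s\le p$ excludes only a trivial case: for $s>p$, the second and fourth lines force $F(\bar x)\in\operatorname{int}C$.

Set $\alpha_*:=\frac{p-2}{\min\{p,2s\}}$, and note that $\alpha_*\ge1-\frac2p$. We distinguish the ranges

$$\text{(I)}\ \ \alpha>\alpha_*;\qquad \text{(II)}\ \ \alpha<1-\tfrac1s\ \text{ and }\ \alpha\le1-\tfrac2p;\qquad \text{(III)}\ \ 1-\tfrac1s\le\alpha\le\tfrac{p-2}{2s}.$$

Each $\alpha\ge0$ lies in exactly one of them. Indeed, if $p<2s$, then (III) is empty and (II) reads $\alpha\le\alpha_*$. If $p\ge2s$, then (II) reads $\alpha<1-\frac1s$, and $1-\frac1s\le\frac{p-2}{2s}=\alpha_*$.

Put

$$q_1:=\frac{1+\alpha p}{p-1},\qquad q_2:=\frac{1+\sqrt{1+2\alpha ps}}{p},$$

and, in range (I),

$$q_*:=\begin{cases}\min\{q_1,\frac{2s}p\},&\alpha\le\frac{2s-2}{p},\\[3pt] \min\{2,q_2\},&\alpha>\frac{2s-2}{p}.\end{cases}\tag{2.3}$$

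Since $q_2$ is the positive root of $pq^2=2q+2\alpha s$, we have

$$q_2>1\iff\alpha>\tfrac{p-2}{2s},\qquad q_2>\tfrac{2s}p\iff\alpha>\tfrac{2s-2}{p},\qquad q_2\ge2\iff\alpha\ge\tfrac{2p-2}{s}.\tag{2.4}$$

The rates in the next two theorems refer to sequences started close enough to $\bar x$.

**Theorem 1** *Assume (2.2), and let $\alpha$ lie in range (I). Then $q_*>1$, and ALP is locally convergent at $\bar x$ with R-order $q_*$. If moreover $\alpha s>p-2$, the convergence has Q-order*

$$\hat q:=\min\Big\{2,\ \frac{1+\alpha s}{p-1},\ \frac{\max\{2s,2+\alpha s\}}{p}\Big\}>1.$$

*In particular, it is Q-quadratic if $\alpha\ge\frac{2p-2}{s}$, or if $s=p$ and $\alpha\ge2-\frac3p$.*

**Theorem 2** *Assume (2.2), and let $\alpha$ lie in range (II). Then ALP is locally convergent at $\bar x$. The convergence is R-linear if $\alpha=1-\frac2p$, and $\|x_k-x^*\|=O(k^{-1/(p-2-\alpha p)})$ if $\alpha<1-\frac2p$.*

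The following theorem shows that these R-rates are optimal and that range (III) has to be excluded.

**Theorem 3** *Let $1\le s\le p$ and the parameters $\sigma,\theta,\alpha,\rho$ be given. There is a problem (1.1), with $n\le2$ and $m\le3$, satisfying (2.2) at $\bar x=0$, for which every neighborhood of $0$ contains an initial point whose ALP-E sequence behaves as follows.*

(a) *In range (I), $x_k\to0$ and $\mathrm d(x_k,X^*)\ge\tau^{q_*^k}$ for some $\tau\in(0,1)$ and all $k$.*

(b) *In range (II), $x_k\to0$, and there is $\tau\in(0,1)$ such that, for all $k$, $\mathrm d(x_k,X^*)\ge\tau^{k+1}$ if $\alpha=1-\frac2p$ and $\mathrm d(x_k,X^*)\ge\tau(k+1)^{-1/(p-2-\alpha p)}$ if $\alpha<1-\frac2p$.*

(c) *In range (III), the sequence eventually alternates between two distinct points outside $X^*$. These points do not depend on the neighborhood.*

Taking $s=1$, for which range (II) is empty, we obtain the sharp form of [7, Theorem 1].

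**Corollary 1** *Let $p\ge1$ and $\alpha\ge0$. ALP is locally convergent for all problems satisfying (2.2) with $s=1$ if and only if $\alpha>\frac{p-2}{2}$. In that case, the largest R-order valid for all these problems is $\min\{2,\frac{1+\sqrt{1+2\alpha p}}{p}\}$.*

For GALP no value of $\alpha$ has to be excluded. Set

$$\nu:=\max\Big\{0,\ 1-\alpha-\frac2p,\ \frac1s-\frac2p\Big\}.$$

**Theorem 4** *Let $\{x_k\}$ be generated by GALP and have an accumulation point $\bar x$ satisfying (2.2). Then $x_k\to\bar x$. The convergence is R-linear if $\nu=0$, and $\|x_k-\bar x\|=O(k^{-1/(p\nu)})$ if $\nu>0$. If $p<2s$ and $\alpha>1-\frac2p$, then $t_k=1$ for all large $k$, and the rates of Theorem 1 hold.*

**Remark 1** (a) When $\alpha s>p-2$, one has $\hat q\ge\min\{2,\frac{2+\alpha s}p\}$. Hence Theorem 1 contains both (1.3) and (1.4). For $s=1$, the order $q_*$ is strictly larger than (1.3) whenever $\max\{0,p-2\}<\alpha<2p-2$. In the range of (1.4), it is strictly larger than (1.4) whenever $2+\alpha s<2s$, because $q_1>\frac{2+\alpha p}{p}$.

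(b) By (2.3) and (2.4), the two cases at the end of Theorem 1 are exactly those in which $q_*=2$. By Theorem 3, they are the only cases in which (2.2) guarantees quadratic convergence.

(c) For $p\ge2$, the global result [7, Theorem 3] requires $2s>1+\sqrt{1+2p(p-2)}$ and the range of $\alpha$ in (1.4). These conditions imply $p<2s$ and $\alpha>1-\frac2p$.

(d) Optimality is meant in the worst case over the class (2.2). Smoother or regular problems may behave better. We do not claim optimality of the slower rates in Theorem 4, nor of $\hat q$ when $\hat q<q_*$.

## 3 Proofs of convergence theorems

Throughout this section we assume (2.2) and normalize $h_{\min}=0$. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on the problem, on $\bar x,p,s$, and on the parameters of the algorithms. For a point $x$ we abbreviate

$$w:=f(x),\qquad r:=\mathrm d(x,X^*),\qquad u:=\min\{\sigma,\theta w^\alpha\},\qquad\epsilon:=\theta w^\rho.$$

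For a point $x_+$ we write $w_+:=f(x_+)$ and $r_+:=\mathrm d(x_+,X^*)$. A vector $d$ is *admissible at $x$* if $w>0$ and $f_{x,u}(d)\le\inf f_{x,u}+\epsilon$. Every direction used by ALP or GALP is admissible.

### 3.1 Basic facts

The following estimates are standard. The error bound $r\lesssim\mathrm d(F(x),C)$ is derived from [12] in [7, Remark 4(b)], and we include a short proof.

**Fact 1** *For all $x$ near $\bar x$ and all small $d$,*

$$\big|f(x+d)^{1/s}-h(F(x)+F'(x)d)^{1/s}\big|\lesssim\|d\|^2,\tag{3.1}$$

$$\mathrm d(0,D(x))\lesssim r\lesssim\mathrm d(F(x),C),\tag{3.2}$$

$$r^p\lesssim w\lesssim r^s.\tag{3.3}$$

*Proof.* Choose $\delta_0>0$ such that, on $\mathbf B(\bar x,\delta_0)$, $F'$ is $L$-Lipschitz and quasi-regularity holds with constant $\beta$. The Taylor remainder of $F$ is at most $\frac L2\|d\|^2$ there. Since $h^{1/s}$ is Lipschitz around $F(\bar x)$, this gives (3.1). Comparing $x$ with a nearest point of $X^*$ gives $w\lesssim r^s$ and $\mathrm d(F(x),C)\lesssim r$. The latter yields the first part of (3.2).

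Let $y_0:=x$, let $y_{j+1}-y_j$ be the element of least norm in $D(y_j)$, and put $e_j:=\mathrm d(F(y_j),C)$. For $x$ near $\bar x$ we have $Le_0\le\beta^2$ and $\|x-\bar x\|+2e_0/\beta<\delta_0$. By induction, all $y_j$ lie in $\mathbf B(\bar x,\delta_0)$ and

$$\|y_{j+1}-y_j\|\le\frac{e_j}\beta,\qquad e_{j+1}\le\frac{Le_j^2}{2\beta^2}\le\frac{e_j}2.$$

So $\{y_j\}$ converges to a point of $X^*$ within distance $2e_0/\beta$ of $x$. This is the second part of (3.2). Together with weak sharpness, it gives $r^p\lesssim w$. □

Whenever $w\le1$, the definitions of $u$ and $\epsilon$ give

$$\theta_0w^\alpha\le u\le w^\alpha,\qquad\epsilon\le w^{\alpha+2}.\tag{3.4}$$

By (3.3), it follows that $\epsilon\lesssim ur^{2s}$ near $\bar x$.

Let $\bar d$ be the element of least norm in $D(x)$, so that $\|\bar d\|\lesssim r$. Convexity of $h$ gives

$$f_{x,u}(t\bar d)\le(1-t)w+t^2u\|\bar d\|^2\qquad(0\le t\le1).\tag{3.5}$$

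If $w>0$, the right side is less than $w$ for small $t>0$. Near $\bar x$, the algorithms therefore stop only at points of $X^*$. The rate estimates are trivial after such a stop.

### 3.2 Proofs for main theorems

The first lemma bounds the new distance and the new gap separately. Its first two estimates come from comparison with $\bar d$, as in [7, 8]. The third comes from comparison with the solution nearest to the new point.

**Lemma 1** *Let $x$ be near $\bar x$, let $d$ be admissible at $x$, and put $x_+:=x+d$. Then*

$$\|d\|\lesssim r,\qquad r_+\lesssim r,\tag{3.6}$$

$$r_+\lesssim r^2+(w^\alpha r^2)^{1/p},\tag{3.7}$$

$$w_+\lesssim r^{2s}+w^\alpha r\,r_+.\tag{3.8}$$

*Proof.* Put $z:=F(x)+F'(x)d$. Comparison with $\bar d$ gives

$$h(z)+u\|d\|^2\le u\|\bar d\|^2+\epsilon\lesssim ur^2.\tag{3.9}$$

Hence $\|d\|\lesssim r$ and $r_+\le r+\|d\|\lesssim r$. As $r\le\|x-\bar x\|$, all points used below lie in the neighborhoods where (2.2) and Fact 1 apply.

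By (3.9) and weak sharpness, $\mathrm d(z,C)\lesssim(w^\alpha r^2)^{1/p}$. By (3.2),

$$r_+\lesssim\mathrm d(F(x_+),C)\lesssim\mathrm d(z,C)+\|d\|^2,$$

and (3.7) follows.

Let $\tilde x$ be a point of $X^*$ nearest to $x_+$, and put $\tilde d:=\tilde x-x$. Then $\|\tilde d-d\|=r_+$ and $\|\tilde d\|\lesssim r$. Since $f(x+\tilde d)=0$, (3.1) gives $h(F(x)+F'(x)\tilde d)\lesssim r^{2s}$. The inequality $f_{x,u}(d)\le f_{x,u}(\tilde d)+\epsilon$ now yields

$$h(z)\le h(F(x)+F'(x)\tilde d)+u\,(\|\tilde d\|+\|d\|)\,r_++\epsilon\lesssim r^{2s}+w^\alpha r\,r_+.$$

Finally, $w_+\lesssim h(z)+\|d\|^{2s}$ by (3.1). This proves (3.8). □

*Proof of Theorem 1.* We shall use the following elementary implication for $a,b\ge0$ and small $e\ge0$:

$$a^p\lesssim b^p+ea\quad\Longrightarrow\quad a\lesssim b+e^{1/(p-1)}.\tag{3.10}$$

For $p>1$, consider which term on the right of the hypothesis is larger. For $p=1$, the term $ea$ is absorbed on the left and $e^{1/(p-1)}$ is read as $0$.

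Write $q:=q_*$. We show that $q>1$, and we construct a continuous function $V\ge0$ with $V(\bar x)=0$ such that, in the setting of Lemma 1,

$$r\lesssim V(x),\qquad V(x_+)\lesssim V(x)^q.\tag{3.11}$$

We may assume that $V:=V(x)\le1$.

*Case 1: $\alpha\le\frac{2s-2}p$.* Here $p<2s$, since otherwise $\alpha>\alpha_*=\frac{p-2}{2s}\ge\frac{2s-2}{p}$. Also $q_1>1$, since $\alpha>1-\frac2p$. Thus $q>1$.

Take $V(x):=f(x)^{1/p}$. By (3.3), $r\lesssim V$ and $r_+\lesssim V(x_+)$. Hence (3.8) gives

$$V(x_+)^p\lesssim V^{2s}+V^{1+\alpha p}\,V(x_+).$$

By (3.10), $V(x_+)\lesssim V^{2s/p}+V^{q_1}\lesssim V^q$.

*Case 2: $\alpha>\frac{2s-2}p$.* By (2.4), $q_2>\frac{2s}p$. Together with $s\le p$, this gives $pq\ge2s$. If $p<2s$, it follows that $q>1$. If $p\ge2s$, then $\alpha>\frac{p-2}{2s}$, and $q>1$ by (2.4). Moreover, $q\le q_2$ means that $2+\frac{2\alpha s}q\ge pq$.

Take

$$V(x):=\max\big\{\mathrm d(x,X^*),\ f(x)^{q/(2s)}\big\}.$$

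Then $w^\alpha r^2\le V^{2+2\alpha s/q}\le V^{pq}$. Lemma 1 gives

$$r_+\lesssim V^2+V^q\lesssim V^q,\qquad w_+\lesssim r^{2s}+w^\alpha r^2\le V^{2s}+V^{pq}\lesssim V^{2s}.$$

Both entries of $V(x_+)$ are therefore $\lesssim V^q$, and (3.11) holds in this case too.

*Convergence and R-order.* By (3.6) and (3.11), there are $c,\delta_0>0$ such that $\|d\|\le cV(x)$ and $V(x+d)\le cV(x)^q$ for all $x\in\mathbf B(\bar x,\delta_0)$ and all $d$ admissible at $x$. Given $\delta\in(0,\delta_0]$, choose $\delta'<\delta/2$ such that $cV^{q-1}\le\frac12$ and $2cV\le\delta/2$ on $\mathbf B(\bar x,\delta')$.

For $x_0$ in this ball, induction gives

$$V(x_{k+1})\le\tfrac12V(x_k),\qquad\|x_{k+1}-\bar x\|<\delta'+2cV(x_0)<\delta.$$

The steps are summable and $\mathrm d(x_k,X^*)\to0$. So $x_k\to x^*\in X^*$, with $\|x_k-x^*\|\le2cV(x_k)$. Iterating the bound on $V$ gives

$$c^{1/(q-1)}V(x_k)\le\big(c^{1/(q-1)}V(x_0)\big)^{q^k}\le\big(2^{-1/(q-1)}\big)^{q^k}.$$

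This is R-order $q$.

*Q-order.* Let $\alpha s>p-2$. Then each entry in the definition of $\hat q$ exceeds $1$. By (3.3) and (3.7),

$$r_+\lesssim r^2+r^{(2+\alpha s)/p}.$$

By (3.3) and (3.8), $r_+^p\lesssim r^{2s}+r^{1+\alpha s}r_+$, so (3.10) gives

$$r_+\lesssim r^{2s/p}+r^{(1+\alpha s)/(p-1)}.$$

Use the first bound if $2+\alpha s\ge2s$ and the second otherwise. In either case, $r_k:=\mathrm d(x_k,X^*)$ satisfies $r_{k+1}\lesssim r_k^{\hat q}$. For large $k$ we then have $r_{k+1}\le r_k/2$, so that $r_k\le\|x_k-x^*\|\lesssim r_k$ by (3.6). This proves Q-order $\hat q$. In the two cases listed at the end of the theorem, $\alpha s>p-2$ and $\hat q=2$. □

**Remark 2** Suppose that $\alpha_*<\alpha\le\frac{2s-2}{p}$. As with [7, Remark 4(a)], Theorem 1 remains true if (A) and (B) are replaced by the assumption that $\bar x\in X^*$ is a local weak sharp minimizer of order $p$ for $f$.

Indeed, (3.1), (3.3) and (3.4) still hold, and $r^{2s-2}\le r^{\alpha p}\lesssim u$. Comparison with the step from $x$ to a nearest point of $X^*$ gives $f_{x,u}(d)\lesssim r^{2s}+ur^2\lesssim ur^2$. This replaces (3.9). It also excludes a stop outside $X^*$, because $ur^2\lesssim w^{\alpha+2/p}=o(w)$. The proofs of (3.6) and (3.8) are unchanged, and (3.7) follows from $r_+^p\lesssim w_+\lesssim w^\alpha r^2$.

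Theorems 2 and 4 rest on the following descent lemma.

**Lemma 2** *Let $x$ be near $\bar x$, let $d$ be admissible at $x$, let $t$ be chosen by the line-search (2.1), and put $x_+:=x+td$. Then*

$$w^{1+\nu}\lesssim w-w_+,\qquad\|x_+-x\|\lesssim w^{1/p}-w_+^{1/p}.\tag{3.12}$$

*If $\alpha<1-\frac1s$ or $p<2s$, then $t=1$.*

*Proof.* Let $\hat d$ minimize $f_{x,u}$, and put

$$\hat\Delta:=w-f_{x,u}(\hat d),\qquad\Delta:=w-f_{x,u}(d),\qquad\nu_1:=\max\{0,1-\alpha-\tfrac2p\}<1.$$

By (3.2)–(3.4), $u\|\bar d\|^2\le cw^{\alpha+2/p}$ for some $c\ge1$. Evaluating (3.5) at $w^{\nu_1}/(2c)$ gives $\hat\Delta\ge w^{1+\nu_1}/(4c)$. Since $\epsilon\le w^2$, we have $\epsilon\le\hat\Delta/2$ near $\bar x$, and hence $\hat\Delta/2\le\Delta\le w$.

Strong convexity gives $u\|\hat d\|^2\le\hat\Delta$ and $u\|d-\hat d\|^2\le\epsilon$. Thus $u\|d\|^2\le3\hat\Delta\le6\Delta$. We have proved the first two estimates in

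$$w^{1+\nu_1}\lesssim\Delta,\qquad w^\alpha\|d\|^2\lesssim\Delta,\qquad w^{1-1/p}\|d\|\lesssim\Delta.\tag{3.13}$$

If $\nu_1>0$, the third follows by multiplying the first two. If $\nu_1=0$, it follows from the first and $\|d\|\lesssim r\lesssim w^{1/p}$. Note that $d\ne0$, because $\Delta>0$.

For $\tau\in(0,1]$, convexity gives $h(F(x)+\tau F'(x)d)\le w-\tau\Delta$. By (3.1), there is $c'>0$ with

$$f(x+\tau d)^{1/s}\le(w-\tau\Delta)^{1/s}+c'\tau^2\|d\|^2.$$

The derivative of $y\mapsto y^{1/s}$ on $(0,w]$ is at least $\frac1sw^{1/s-1}$, so

$$(w-\lambda\tau\Delta)^{1/s}-(w-\tau\Delta)^{1/s}\ge\frac{1-\lambda}{s}\,\tau\Delta\,w^{1/s-1}.$$

The line-search test is therefore satisfied for every $\tau\le\min\{1,T\}$, where

$$T:=\frac{(1-\lambda)\,\Delta\,w^{1/s-1}}{s\,c'\|d\|^2}.$$

Consequently $t\ge\min\{1,\gamma T\}$, and $t=1$ if $T\ge1$. From (3.13) and $\Delta\le w$ we get

$$w^{\alpha-1+1/s}\lesssim T,\qquad w^{1+1/s-2/p}\lesssim T\Delta,\qquad w^{1/s-2/p}\lesssim T.$$

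The first and third estimates show that $T\ge1$ near $\bar x$ if $\alpha<1-\frac1s$ or $p<2s$. The second, together with (3.13), gives $w^{1+\nu}\lesssim t\Delta\le(w-w_+)/\lambda$. Finally, by (3.13) and concavity of $y\mapsto y^{1/p}$,

$$t\|d\|\lesssim w^{1/p-1}t\Delta\lesssim w^{1/p-1}(w-w_+)\le p\,\big(w^{1/p}-w_+^{1/p}\big).\qquad\square$$

*Proof of Theorems 2 and 4.* We first show that GALP is locally convergent at $\bar x$. Let $\delta$ be so small that Lemma 2 holds on $\mathbf B(\bar x,\delta)$, with a constant $c>1$ in (3.12). Choose $\delta'$ such that $\|x-\bar x\|+cf(x)^{1/p}<\delta$ on $\mathbf B(\bar x,\delta')$, and start in this ball.

Summing the second estimate in (3.12) shows inductively that the iterates remain in $\mathbf B(\bar x,\delta)$. It also shows that they converge to a point $x^*$, with

$$\|x_k-x^*\|\le c\,w_k^{1/p}.$$

The first estimate in (3.12) gives $w_{k+1}\le w_k-c^{-1}w_k^{1+\nu}$. Hence $w_k\to0$ and $x^*\in X^*$. If $\nu=0$, the decay is geometric. If $\nu>0$ and the algorithm does not stop, convexity of $y\mapsto y^{-\nu}$ gives

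$$w_{k+1}^{-\nu}\ge w_k^{-\nu}+\nu w_k^{-\nu-1}(w_k-w_{k+1})\ge w_k^{-\nu}+\nu/c.$$

Thus $w_k=O(k^{-1/\nu})$ and $\|x_k-x^*\|=O(k^{-1/(p\nu)})$.

In range (II) we have $\alpha<1-\frac1s$, so Lemma 2 gives unit steps on $\mathbf B(\bar x,\delta)$. By induction, every ALP sequence started in $\mathbf B(\bar x,\delta')$ is then a GALP sequence, say for $\gamma=\lambda=\frac12$. In this range $p\nu=p-2-\alpha p$, and Theorem 2 follows.

In Theorem 4, some iterate lies in $\mathbf B(\bar x,\delta')$. The sequence therefore converges at the stated rate, and its limit is $\bar x$. If $p<2s$, Lemma 2 gives $t_k=1$ for large $k$, so a tail of the sequence is generated by ALP. In this case $\alpha_*=1-\frac2p$, and Theorem 1 applies when $\alpha>1-\frac2p$. □

**Remark 3** Consider the convex inclusion $F(x)\in Q$, with $Q$ closed and convex, and take $h:=\frac1p\mathrm d^p(\cdot,Q)$. Then (2.2) holds with $s=p$ at every quasi-regular solution around which $F'$ is Lipschitz. For every $\alpha>1-\frac2p$, Theorems 1 and 4 give the Q-order

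$$\hat q=q_*=\min\Big\{2,\frac{1+\alpha p}{p-1}\Big\}.$$

By comparison, (1.4) gives $\alpha+\frac2p$ for $1-\frac2p<\alpha\le2-\frac2p$. Quadratic convergence of ALP holds for all $\alpha\ge2-\frac3p$, whereas (1.3) and (1.4) give it for $\alpha=2-\frac2p$ and for $\alpha\ge2p-2$. For $p=2$ and $Q=\{0\}$, the formula agrees with the known Levenberg–Marquardt order [5, 6].

## 4 Examples and proof of optimality

We prove Theorem 3 by means of three examples. In each of them $\bar x=0$ and $h_{\min}=0$. No line-search occurs in this section, and $t_k$ denotes a coordinate.

For $u>0$, a vector $d$ is the unique minimizer of $f_{x,u}$ if and only if

$$F'(x)^\top v=-2ud\quad\text{for some }v\in\partial h(F(x)+F'(x)d).\tag{4.1}$$

If this holds with $d\ne0$, then ALP-E does not stop at $x$ and moves to $x+d$. We also use the following observation, valid for $\kappa,t_0\in(0,1)$ and $q>1$:

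$$t_{k+1}\ge\kappa t_k^q\ \text{ for all }k\quad\Longrightarrow\quad t_k\ge\big(\kappa^{1/(q-1)}t_0\big)^{q^k}\ \text{ for all }k.\tag{4.2}$$

### 4.1 Example I: the order $\min\{2,q_1\}$ and the slower rates

Let $F(x):=x+x^2$ and $h(y):=|y|^p$ on $\mathbb R$. Since $F'(0)=1$ and $p/s\ge1$, (2.2) holds. Here $X^*=\{-1,0\}$.

For $0<x\le\frac12$, the minimizer $d$ of $f_{x,u}$ lies in $[-F(x)/F'(x),0)$. Hence $x_+:=x+d$ satisfies

$$\frac{x^2}2\le\frac{x^2}{1+2x}\le x_+<x.\tag{4.3}$$

In ranges (I) and (II), Theorems 1 and 2 show that $x_k\downarrow0$ for all small $x_0>0$. Also $\mathrm d(x_k,X^*)=x_k$.

Let $p>1$, and put $z:=F(x)+F'(x)d=F(x_+)-d^2\in[0,2x_+]$. Condition (4.1) reads $2u(x-x_+)=pz^{p-1}F'(x)$. Since $u\ge\theta_0x^{\alpha p}$, there is a constant $c$ with

$$x^{\alpha p}(x-x_+)\le c\,x_+^{p-1}.\tag{4.4}$$

Suppose first that $\alpha\ge1-\frac2p$, that is, $q_1\ge1$. If $p>1$, then either $x_+\ge x/2$, or (4.4) gives $x^{1+\alpha p}\le2cx_+^{p-1}$. Combining this with (4.3), which also covers $p=1$, we obtain

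$$x_+\ge\kappa\,x^{\min\{2,q_1\}}$$

for some $\kappa\in(0,1)$. For $\alpha=1-\frac2p$, this proves the linear bound in Theorem 3(b). In range (I) we have $q_1>1$, and (4.2) proves Theorem 3(a) whenever $q_*\ge\min\{2,q_1\}$.

Suppose next that $\mu:=p-2-\alpha p>0$. Then (4.4) gives $x-x_+\le cx^{1+\mu}$. For small $x$ it follows that $x_+\ge x/2$ and

$$x_+^{-\mu}-x^{-\mu}\le\mu x_+^{-\mu-1}(x-x_+)\le2^{\mu+1}\mu c.$$

Summation gives the remaining bound in Theorem 3(b).

### 4.2 Example II: the orders $2s/p$ and $q_2$

To complete the proof of Theorem 3(a), assume that $1<q:=q_*<\min\{2,q_1\}$. Put $a:=2\alpha s/q$, $b:=p/s\ge1$ and $\mu:=bq$. Then

$$\mu\ge2,\qquad a+2\le pq,\qquad a+1>(p-1)q.\tag{4.5}$$

Indeed, if $\alpha\le\frac{2s-2}p$, then $q=\frac{2s}p<q_1$ and $a=\alpha p$, which gives (4.5). Otherwise $q=q_2>\frac{2s}p$ and $a+2=pq$, and the last inequality follows from $q>1$.

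We prescribe the iterates first and then fit $F$ to them. Set

$$\kappa:=\min\Big\{\frac12,\Big(\frac{\theta_0}{s\,4^{\alpha s}}\Big)^{1/p}\Big\},\qquad t_0:=1,\qquad t_{k+1}:=\kappa t_k^q,\qquad\zeta_k:=t_{k+1}^b=\kappa^bt_k^\mu.$$

Then $t_{k+1}\le t_k/2$, $t_{k+1}/t_k\to0$ and $\zeta_k\le t_k^2$.

*An auxiliary function.* Let $\psi\ge0$ be a Lipschitz function that vanishes outside $(\frac12,1)$ and satisfies $\int_0^1\tau^{\mu-1}\psi(\tau)\,d\tau=1$. Put

$$S_k:=t_k^\mu\Big(2-\frac1\mu-\frac{t_{k+1}}{t_k}\Big),\qquad c_k:=\frac{S_k-S_{k+1}}{t_k^\mu},\qquad\chi(t):=1+\sum_{k\ge0}c_k\,\psi(t/t_k).$$

Since $t_k^\mu\le S_k\le2t_k^\mu$ and $t_{k+1}^\mu\le t_k^\mu/4$, we have $0\le c_k\le2$. The intervals $(t_k/2,t_k)$ are disjoint. Hence $\chi(t_k)=1$, the function $\chi$ is locally Lipschitz on $(0,\infty)$, and there is $K\ge1$ such that $1\le\chi\le K$ and $|\chi'(t)|\le K/t$ almost everywhere. Define

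$$\phi(t):=\kappa^b\int_0^{[t]_+}\tau^{\mu-1}\chi(\tau)\,d\tau.$$

Because $\mu\ge2$, the function $\phi$ is $C^1$ and $\phi'$ is Lipschitz on $(-\infty,1]$. Moreover, $\phi(t)\le Kt\phi'(t)$ for $t\ge0$. Since $\sum_{j\ge k}c_jt_j^\mu=S_k$, we have

$$\phi(t_k)=\zeta_k\Big(2-\frac{t_{k+1}}{t_k}\Big),\qquad\phi'(t_k)=\frac{\zeta_k}{t_k}.\tag{4.6}$$

*The problem.* For $x=(t,\xi)\in\mathbb R^2$ and $y\in\mathbb R^3$, let

$$F(t,\xi):=\big(t,\ \phi(t),\ \xi+t^2\big),\qquad h(y):=\big(\max\{[y_1]_+^b,\ y_2,\ y_3\}\big)^s.$$

Then $h$ is convex, $C=\mathbb R^3_-$, and $h^{1/s}$ is locally Lipschitz. For $\|y\|\le1$,

$$h(y)\ge\max_i[y_i]_+^p\ge3^{-p/2}\mathrm d^p(y,C).$$

For $|t|\le1$, the vector

$$\big(-K[t]_+,\ \ 2K[t]_+^2-[\xi+t^2]_+\big)$$

belongs to $D(x)$ and has norm at most $(3K+1)\,\mathrm d(F(x),C)$. Thus (2.2) holds.

*The iterates.* For $k\ge1$, define $x_k:=(t_k,\xi_k)$ by

$$\xi_k+t_k^2=\zeta_{k-1}+(t_{k-1}-t_k)^2.\tag{4.7}$$

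We claim that ALP-E maps $x_k$ to $x_{k+1}$ for all large $k$.

The right side of (4.7) lies in $[\frac14t_{k-1}^2,\,2t_{k-1}^2]$, and neither $t_k^b$ nor $\phi(t_k)$ exceeds $2t_{k-1}^2$. So $w_k^{1/s}$ lies in the same interval. Since $t_{k-1}^{2\alpha s}=(t_k/\kappa)^a$, (3.4) gives, for large $k$,

$$u_k\ge\theta_04^{-\alpha s}t_k^a,\qquad u_k=O(t_k^a).\tag{4.8}$$

Because $t_k/t_{k-1}\to0$, we also have $0<\xi_{k+1}<\xi_k=O(t_k^{2/q})$ for large $k$.

By (4.6) and (4.7),

$$F(x_k)+F'(x_k)(x_{k+1}-x_k)=(t_{k+1},\zeta_k,\zeta_k).$$

All three entries of the maximum defining $h$ equal $\zeta_k$ at this point. By the rule for the subdifferential of a maximum [9], the subgradients of $h$ there are the vectors

$$s\zeta_k^{s-1}\Big(\pi_1\frac{b\zeta_k}{t_{k+1}},\ \pi_2,\ \pi_3\Big),\qquad\pi_i\ge0,\quad\pi_1+\pi_2+\pi_3=1.$$

The rows of $F'(x_k)$ are $(1,0)$, $(\zeta_k/t_k,0)$ and $(2t_k,1)$. Hence (4.1), with $d=x_{k+1}-x_k$, is equivalent to the two equations

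$$\pi_3=\frac{2u_k(\xi_k-\xi_{k+1})}{s\zeta_k^{s-1}},\tag{4.9}$$

$$\pi_1\frac{bt_k}{t_{k+1}}+\pi_2=T_k:=\frac{2u_kt_k^2}{s\zeta_k^s}\Big(1-\frac{t_{k+1}}{t_k}-2(\xi_k-\xi_{k+1})\Big).\tag{4.10}$$

Note that $\zeta_k^s=\kappa^pt_k^{pq}$. For large $k$, the value (4.9) is positive and is $O(t_k^{a+2/q-pq+\mu})$. By (4.5), this exponent exceeds

$$1-q+\frac2q=\frac{(2-q)(1+q)}{q}>0.$$

Thus $\pi_3\to0$. By (4.5), (4.8) and the choice of $\kappa$,

$$\liminf_{k\to\infty}T_k\ge\frac{2\theta_0}{s\,4^{\alpha s}\kappa^p}\ge2,\qquad T_k\frac{t_{k+1}}{t_k}=O\big(t_k^{a+1-(p-1)q}\big)\to0.$$

For large $k$ it follows that $1-\pi_3\le T_k\le(1-\pi_3)\,bt_k/t_{k+1}$. Therefore (4.10) has a solution $\pi_1,\pi_2\ge0$ with $\pi_1+\pi_2=1-\pi_3$, and the claim is proved.

Now $x_k\to0$, and $\mathrm d(x_k,X^*)\ge t_k$ because $X^*\subseteq\{(t,\xi):t\le0\}$. Starting from $x_N$, for any large $N$, and applying (4.2) completes the proof of Theorem 3(a).

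### 4.3 Example III: failure of convergence

Let $1-\frac1s\le\alpha\le\frac{p-2}{2s}$, so that $p\ge2s$. Take

$$h(y):=\eta|y_1|^p+M|y_2|^s,\qquad\eta:=\frac{\theta_0}{p\,2^p},\qquad M:=2^{s(s+1)},$$

$$F(t,\xi):=\big(t,\ t\xi+\phi(t)\big).$$

The function $\phi$ will vanish for $t\le0$ and have a Lipschitz derivative.

Any such $\phi$ gives a problem satisfying (2.2), with $C=\{0\}$ and $X^*=\{0\}\times\mathbb R$. Indeed, $h^{1/s}$ is a weighted $\ell_s$-norm of $(|y_1|^{p/s},y_2)$, so it is locally Lipschitz. Also $h(y)\ge\eta(|y_1|^p+|y_2|^p)$ near $0$. For $t=0$ we have $0\in D(t,\xi)$. For $t\ne0$, the vector $(-t,\ \phi'(t)-\phi(t)/t)$ belongs to $D(t,\xi)$ and has norm $O(|t|)$, while $|t|\le\|F(t,\xi)\|$.

Fix $t_0\in(0,1)$ with $2M(5t_0^2)^s\le1$.

*One prescribed step.* Let $0<t\le t_0$ and $\omega\in\{1,-\frac12\}$, and put $e:=\operatorname{sign}\omega$. We determine values $\phi(t)$ and $\phi'(t)$ for which the exact step at $(t,t)$ is $\omega(t,t)$. For $Y\in J:=[\frac12t^2,5t^2]$, define

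$$W(Y):=\eta t^p+MY^s,\qquad U(Y):=\min\{\sigma,\theta W(Y)^\alpha\},$$

$$P(Y):=\frac{\eta p\,((1+\omega)t)^{p-1}}{2U(Y)},\qquad Z(Y):=\begin{cases}\big(\frac{2|\omega|U(Y)}{Ms}\big)^{1/(s-1)},&s>1,\\ 0,&s=1.\end{cases}$$

Since $\eta t^p\le t^{2s}\le MY^s$, we have $t^{2s}\le W\le2MY^s\le1$. The two bounds on $\alpha$ now give

$$U\ge\theta_0t^{2\alpha s}\ge\theta_0t^{p-2},\qquad U\le W^{1-1/s}\le(2M)^{1-1/s}Y^{s-1}.$$

The first implies $0<P\le t/4$. For $s>1$, the second implies

$$Z^{s-1}\le4(2M)^{-1/s}Y^{s-1}\le(Y/2)^{s-1}.$$

Thus $0\le Z\le Y/2$ for all $s\ge1$. The continuous map

$$Y\mapsto Z(Y)+2|\omega|t^2+e\,tP(Y)$$

therefore sends $J$ into $[\frac34t^2,\frac{19}4t^2]\subset J$. Let $Y$ be a fixed point, evaluate $W,U,P,Z$ at it, and prescribe

$$\phi(t):=-eY-t^2,\qquad\phi'(t):=P/\omega.\tag{4.11}$$

These values satisfy $|\phi(t)|\le6t^2$ and $|\phi'(t)|\le t/2$.

At $x=(t,t)$ we then have $F(x)=(t,-eY)$, so $f(x)=W$ and $u=U$. For $d:=\omega(t,t)$, the fixed point equation gives

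$$F(x)+F'(x)d=\big((1+\omega)t,\ -eY+2\omega t^2+tP\big)=\big((1+\omega)t,\ -eZ\big).$$

The vector $v:=(2UP,-2\omega U)$ is a subgradient of $h$ at this point. For $s>1$ this follows from the definitions of $P$ and $Z$. For $s=1$ one uses $Z=0$ and $2|\omega|U\le2\le M$. Finally,

$$F'(x)^\top v=\big(2UP-2\omega U(t+P/\omega),\ -2\omega Ut\big)=-2Ud.$$

By (4.1), ALP-E maps $(t,t)$ to $(1+\omega)(t,t)$.

*The function $\phi$.* Let $t_j:=2^{-j}t_0$. Prescribe (4.11) at $t_0$ with $\omega=-\frac12$, and at each $t_j$, $j\ge1$, with $\omega=1$. On $[t_{j+1},t_j]$, let $\phi$ be the cubic Hermite interpolant of these data. The interval has length $t_j/2$, the values are $O(t_j^2)$ and the slopes are $O(t_j)$. Hence $|\phi''|$ is bounded uniformly in $j$, and $\phi(t),\phi'(t)\to0$ as $t\downarrow0$. Extend $\phi$ by zero for $t\le0$ and by its tangent line for $t\ge t_0$. Then $\phi$ is $C^1$ and $\phi'$ is Lipschitz on $\mathbb R$.

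Started at $(t_j,t_j)$, with $j$ as large as we wish, ALP-E doubles the iterate until it reaches $(t_0,t_0)$. It then alternates forever between $(t_0,t_0)$ and $(t_1,t_1)$, neither of which lies in $X^*$. This proves part (c) and completes the proof of Theorem 3. □
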